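\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}
\title[Toeplitz Waring decomposition]{Waring decomposition by a Toeplitz neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shallow neural network with $n$ inputs remains a universal approximator when its weight matrix is required to be Toeplitz, but the known proof multiplies the width by $n$. We ask how much width the constraint really costs when the target is a polynomial. We will prove that Toeplitz networks of width $m$ with activation $z^d$ form a family of dimension exactly $\min(N,2m+n-2)$, where $N=\binom{n+d-1}{d}$. A generic complex form of degree $d$ therefore needs exactly $\lceil (N-n+2)/2\rceil$ neurons. This is a Toeplitz analogue of the Alexander--Hirschowitz theorem, and unlike that theorem it has no exceptional cases. A corresponding exact formula holds for the Taylor polynomials of a network with any smooth nonpolynomial activation and a suitable shared bias. When every neuron has its own bias, we find the required width exactly for $n>2d$ and to within $nd$ in general; the number of coefficients that a neuron can account for rises from two to three as $d$ grows to $n/2$.
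\end{abstract}
\maketitle

\section{Introduction}

A neural network with one hidden layer of width $m$ is a function
\begin{equation}\label{eq:net}
\nu(x)=a^\tp\sigma(Ax+b),\qquad A\in\mathbb{R}^{m\times n},\quad a,b\in\mathbb{R}^m.
\end{equation}
One may ask whether such networks are dense as $m\to\infty$, and one may ask how much they express at a given $m$. For Toeplitz weight matrices, the first question has been answered.

\begin{theorem}[Liu--Jiao--Lim \cite{LJL}]\label{thm:ljl}
Let $\sigma\in C(\mathbb{R})$ be nonpolynomial and $\Omega\subseteq\mathbb{R}^n$ compact. The networks \eqref{eq:net} with $A$ Toeplitz and $m$ arbitrary are dense in $C(\Omega)$.
\end{theorem}

For general weight matrices, the classical answer to the second question concerns $\sigma(z)=z^d$ and $b=0$, when \eqref{eq:net} is a \emph{Waring decomposition}. Let $N_d=\binom{n+d-1}{d}$ be the dimension of the space of forms of degree $d$ in $n$ variables.

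\begin{theorem}[Alexander--Hirschowitz \cite{AH,BO}]\label{thm:ah}
Let $n,d\ge2$. The forms $a^\tp(Ax)^d$ with $a\in\mathbb{C}^m$ and $A\in\mathbb{C}^{m\times n}$ make up a family of dimension $\min(N_d,mn)$, except when $d=2$ and $2\le m\le n-1$, or when $(n,d,m)$ is one of $(3,4,5)$, $(4,4,9)$, $(5,3,7)$, $(5,4,14)$.
\end{theorem}

The proof of Theorem~\ref{thm:ljl} makes a general matrix Toeplitz by inserting $n-1$ rows between adjacent rows, and gives the new neurons output weight zero. Applied to Theorem~\ref{thm:ah} with $d\ge3$, it represents a generic form by a Toeplitz network of width about $N_d$, in which only one neuron in $n$ does any work. We ask whether all neurons can be put to full use. Each new row of a Toeplitz matrix brings one new entry and one new output weight, so the most one could hope for is two coefficients per neuron.

The difficulty is that adjacent neurons share $n-1$ of their $n$ weights. The networks of a given width thus do not form a secant variety, and we cannot move one neuron into special position while leaving the others general, as the proofs of Theorem~\ref{thm:ah} do. Nevertheless we will show the following, where $M_d=\binom{n+d}{d}$.
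\begin{enumerate}[\upshape (i)]
\item \emph{No bias:} for $\sigma(z)=z^d$, the dimension is always $\min(N_d,2m+n-2)$.
\item \emph{Shared bias:} for any smooth nonpolynomial $\sigma$ and a suitable fixed bias, the Taylor polynomials of order $d$ have dimension $\min(M_d,2m+n-1)$.
\item \emph{Free biases:} for $z^d$, the sigmoid, or the hyperbolic tangent, the least width at which these Taylor polynomials have full dimension is within $nd$ of $\max(N_d/2,M_d/3)$. It equals $\lceil(N_d-n+2)/2\rceil$ when $n>2d$.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. The proofs occupy Section~\ref{sec:main}, and Section~\ref{sec:cost} compares the resulting widths with those previously available.

\subsection{Prior works}\label{sec:related}

We know of no earlier determination of these dimensions. Three lines of work are close to ours.

\subsubsection*{Structured weight matrices:} Universal approximation by shallow networks with weights of low displacement rank was studied in \cite{Zhao}, by deep diagonal-circulant networks in \cite{Araujo}, and by Toeplitz, Hankel, and triangular networks in \cite{LJL}. These results do not give optimal widths. The closest in spirit is the theorem of Ye and Lim \cite{YL} that a generic complex $n\times n$ matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices, which also meets a parameter count.

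\subsubsection*{Polynomial neural networks:} Kileel, Trager, and Bruna \cite{KTB} proposed dimension as a measure of expressive power, and we borrow their term \emph{filling}. The function spaces of linear and polynomial convolutional networks are studied in \cite{KMMT,SMK}. There every layer is a convolution by a filter that fits inside its input. Here a single filter, typically far longer than the input, is followed by unconstrained output weights, and the issue is when the family exhausts all polynomials.

\subsubsection*{Secant varieties:} Theorem~\ref{thm:ah} has been extended, up to a bounded loss in the number of summands, to other varieties invariant under a group \cite{BC}. These results require independent summands. We use two ideas from this literature. The first is Draisma's tropical lower bound \cite{Draisma}, which lets one monomial dominate each coordinate of a polynomial map. The second is Palatini's observation that curves are never defective; see \cite{Adl}. Our contribution is a choice of dominant monomials that is compatible with the shared weights and loses no parameter.

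\subsection{Notations and conventions}\label{sec:prelim}

Throughout, $n,d\ge2$, and powers of vectors are taken coordinatewise. Reversing the order of the neurons exchanges Toeplitz and Hankel matrices without changing $\nu$. So we write a \emph{Toeplitz network} of width $m$ as
\[
\nu(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\tp x+b_i),\qquad w_i=(t_i,t_{i+1},\dots,t_{i+n-1}),
\]
and call $w_i$ the $i$th \emph{window} of $t=(t_1,\dots,t_{m+n-1})$. Note that $M_d=N_0+\dots+N_d$ and $M_{d-1}=dN_d/n$.

The \emph{dimension} of an analytically parametrized family is the largest rank of the Jacobian of its parametrization. This rank is attained at generic parameters and is the same over $\mathbb{R}$ and $\mathbb{C}$. The family is \emph{filling} if its dimension is that of the ambient space. Over $\mathbb{R}$, a filling family has nonempty interior and any other has measure zero. Over $\mathbb{C}$, a filling family with a polynomial parametrization contains a nonempty Zariski open set.

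The \emph{height} of a nonzero vector is the index of its last nonzero coordinate. Vectors of distinct heights are linearly independent. We write $\alpha\succ\beta$ if the last nonzero coordinate of $\alpha-\beta$ is positive, and $S\succ S'$ if $\alpha\succ\beta$ for all $\alpha\in S$ and $\beta\in S'$. On any finite set, $\alpha\mapsto\sum_j\lambda^{j-1}\alpha_j$ is strictly increasing for this order once $\lambda>1$ is large enough. The standard basis vectors are $e_1,e_2,\dots$, and $|\alpha|=\sum_j\alpha_j$.

\section{Decomposition of polynomials by Toeplitz networks}\label{sec:main}

We begin with a rank computation on which all three theorems rest.

\subsection{Sums over sliding windows}

Although the windows of a generic sequence overlap, they behave like independent generic points as long as no derivatives are taken. This is a variant of Casorati's criterion for linear independence.

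\begin{lemma}[Windows are in general position]\label{lem:general}
Let $G$ be a finite-dimensional space of polynomials in $p$ variables and $I$ a finite set of positive integers. For a generic sequence $r$, evaluation at the points $(r_i,\dots,r_{i+p-1})$, $i\in I$, imposes $\min(|I|,\dim G)$ independent conditions on $G$.
\end{lemma}
\begin{proof}
Shrinking $G$ or $I$, we may assume that $I=\{i_1<\dots<i_q\}$ with $q=\dim G$. Take a basis $g_1,\dots,g_q$ with leading exponents $\alpha^1\prec\dots\prec\alpha^q$ and leading coefficients $1$. Choose $\lambda>1$ so that $\psi(\alpha)=\sum_j\lambda^{j-1}\alpha_j$ is strictly increasing on all exponents that occur, and put $r_k=z^{\lambda^k}$. As $z\to\infty$,
\[
g_l(r_i,\dots,r_{i+p-1})=(1+o(1))\,z^{\lambda^i\psi(\alpha^l)}.
\]
By the strict rearrangement inequality, the diagonal term dominates all others in the determinant of the evaluation matrix. So this determinant is not identically zero.
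\end{proof}

For the rest of this subsection, fix $p\ge1$ and an upper triangular $p\times p$ matrix $U$ with nonnegative integer entries and ones on the diagonal. Multiplication by $U$ preserves heights and the order $\succ$. Let
\[
\Delta=\{\alpha\in\mathbb{Z}_{\ge0}^p:|\alpha|\le d\},\qquad
\Delta^+=\{\alpha\in\Delta:\alpha_p\ge d-1\},\qquad \Delta^-=\Delta\setminus\Delta^+.
\]
Thus $\Delta^+$ consists of $(d-1)e_p$ and the $p$ points $(d-1)e_p+e_j$. We study the map $F=(F_\alpha)_{\alpha\in\Delta}$ in the $2m+p-1$ variables $c_1,\dots,c_m,r_1,\dots,r_{m+p-1}$ given by
\begin{equation}\label{eq:F}
F_\alpha(c,r)=\sum_{i=1}^m c_i\prod_{j=1}^p r_{i+j-1}^{(U\alpha)_j}.
\end{equation}
Let $\iota_i:\mathbb{R}^p\to\mathbb{R}^{m+p-1}$ place a vector in coordinates $i,\dots,i+p-1$.

The next lemma is an instance of Draisma's method \cite{Draisma}. It says that we may hand the exponents to the neurons in decreasing order, reserving the largest ones for the last neuron.

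\begin{lemma}[Assigning exponents to neurons]\label{lem:assign}
Let $S_1\succ\dots\succ S_{m-1}$ be nonempty subsets of $\Delta^-$, and let $S_m=\Delta^+$. Then the Jacobian of $F$ has rank at least
\begin{equation}\label{eq:bound}
m+\dim\operatorname{span}\{\iota_iU(\alpha-\beta):\alpha,\beta\in S_i,\ 1\le i\le m\}
\end{equation}
at some point where $c_i=0$ for every $i$ with $|S_i|=1$.
\end{lemma}
\begin{proof}
Choose $\lambda>1$ so that $\psi(\alpha)=\sum_j\lambda^{j-1}(U\alpha)_j$ is strictly increasing on $\Delta$. For $1\le i\le m-2$, choose $\theta_i$ with $\max\psi(S_{i+1})<\theta_i<\min\psi(S_i)$. Take $\gamma_1,\dots,\gamma_{m-1}$ with $\gamma_{i+1}-\gamma_i=(\lambda^{i+1}-\lambda^i)\theta_i$, and for a large number $L$ set
\[
\gamma_m=-(d-\tfrac32)L,\qquad \omega_k=-\lambda^k\quad(k\le m+p-2),\qquad \omega_{m+p-1}=L.
\]
Define $W_i(\alpha)=\gamma_i+\omega^\tp\iota_iU\alpha$. We claim that for $\alpha\in S_l$, the maximum of $W_i(\alpha)$ over $i$ is attained only at $i=l$.

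For $i<m$ we have $W_i(\alpha)=\gamma_i-\lambda^i\psi(\alpha)$, which does not involve $L$. On the other hand $W_m(\alpha)=L(\alpha_p-d+\frac32)+O(1)$ as $L\to\infty$. So for large $L$, the value $W_m(\alpha)$ is strictly the largest when $\alpha\in\Delta^+$ and strictly the smallest when $\alpha\in\Delta^-$. For $\alpha\in S_l$ with $l<m$ and for $i\le m-2$, the difference
\[
W_{i+1}(\alpha)-W_i(\alpha)=(\lambda^{i+1}-\lambda^i)(\theta_i-\psi(\alpha))
\]
is positive when $i<l$ and negative when $i\ge l$. This proves the claim.

Let $\chi_i=0$ if $|S_i|=1$ and $\chi_i=1$ otherwise. Evaluate the Jacobian at $c_i=\chi_iz^{\gamma_i}$, $r_k=z^{\omega_k}$. Multiply the column of $c_i$ by $z^{\gamma_i}$ and that of $r_k$ by $z^{\omega_k}$. Row $\alpha$ becomes
\[
\sum_{i=1}^m z^{W_i(\alpha)}\,(e_i,\ \chi_i\iota_iU\alpha).
\]
For $\alpha\in S_l$, divide this row by $z^{W_l(\alpha)}$. As $z\to\infty$, it tends to $(e_l,\chi_l\iota_lU\alpha)$. Subtracting one such row for each $l$ from the others with the same $l$ shows that the limiting rows have rank \eqref{eq:bound}. For large $z$, the Jacobian has at least this rank.
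\end{proof}

We will obtain the $S_i$ by cutting the ordered list of exponents into intervals. A \emph{step} is a pair of consecutive elements of $(\Delta,\succ)$, and its height is the height of their difference.

\begin{lemma}[Heights of steps]\label{lem:runs}
Read in increasing order, the heights of the steps form a concatenation of \emph{runs} $1,2,\dots,j$. The first run has length one, and each run is at most one longer than its predecessor.
\end{lemma}
\begin{proof}
If $|\alpha|<d$, the successor of $\alpha$ is $\alpha+e_1$ and the step has height $1$. If $|\alpha|=d$ and the first nonzero coordinate of $\alpha$ is $\alpha_k$ with $k<p$, the successor is $\alpha-\alpha_ke_k+e_{k+1}$ and the step has height $k+1$. In both cases, a step of height $j$ arrives at a point whose first nonzero coordinate is the $j$th. The next step thus has height $1$ or $j+1$, which gives the runs. The first run has length one since $|e_1|<d$.

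After a run of length $j$, the $j$th coordinate is positive. In the next run, steps of height less than $j$ leave this coordinate unchanged, and the step of height $j$ raises it to at least $2$. If a step of height $j+1$ follows, it therefore lowers $|\alpha|$ below $d$ and the run ends.
\end{proof}

\begin{proposition}[Maximal rank]\label{prop:rank}
The largest rank of the Jacobian of $F$ is $\min(|\Delta|,2m+p-1)$. It is attained at a point where at most $\binom{p+d-1}{p}$ of the $c_i$ are nonzero.
\end{proposition}
\begin{proof}
The rank cannot be larger, so we need only attain it. Traverse $\Delta^-$ in \emph{decreasing} order. Since $\Delta^-$ is an initial segment of $\Delta$, Lemma~\ref{lem:runs} shows that the heights now come in runs $j,j-1,\dots,1$, that each run is at most one shorter than the one before, and that the last run, if there are any steps at all, has length one.

Put the first element in $S_1$. At each step we either \emph{keep} the next element in the current set $S_i$, or \emph{cut} and start $S_{i+1}$ with it. A step of height $j$ kept in $S_i$ contributes to \eqref{eq:bound} a vector of height $i-1+j$; we say that it \emph{covers} $i-1+j$. Between runs we maintain an integer $h\ge0$ with the following property, where $S_i$ is the current set:
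\begin{equation}\label{eq:inv}
\text{the steps kept so far cover } 1,2,\dots,i-1+h,\text{ each once, and nothing else.}
\end{equation}
Initially $i=1$ and $h=0$. The rule for each run is to \emph{keep the steps of height greater than $h$ and cut at the others.}

Consider a run of length $j$. If $j>h$, the kept steps come first, lie in $S_i$, and cover $i+h,\dots,i-1+j$. They are followed by $h$ cuts, so \eqref{eq:inv} holds with $(i+h,j-h)$ in place of $(i,h)$. If $j\le h$, there are $j$ cuts and \eqref{eq:inv} holds with $(i+j,h-j)$. In either case $h$ is replaced by $|j-h|$.

After a run of length $j$, the new value of $h$ is at most $j$. Indeed, by induction the old value is at most $j+1$, so $|j-h|\le\max(j,1)=j$. In particular, we finish with $h\in\{0,1\}$. If $S_K$ is the last set, we have made $K-1$ cuts and kept $K-1+h$ steps, so
\begin{equation}\label{eq:count}
|\Delta^-|=2K-1+h.
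\end{equation}
Moreover, for each $l<K$, the steps kept in $S_1,\dots,S_l$ cover at least $1,\dots,l$. To see this, apply \eqref{eq:inv} at the end of the run in which $S_l$ is closed. The current index then exceeds $l$, and no step has been kept in a set after $S_l$.

Now apply Lemma~\ref{lem:assign} to $S_1,\dots,S_{m-1},\Delta^+$. The differences in $\Delta^+$ include $e_1,\dots,e_p$, which contribute vectors of heights $m,\dots,m+p-1$. If $m\le K$, the heights $1,\dots,m-1$ occur too, and the rank is at least $2m+p-1$. If $m=K+1$, the heights $1,\dots,K-1+h$ occur, and by \eqref{eq:count} the rank is at least
\[
(K+1)+(K-1+h)+p=|\Delta^-|+p+1=|\Delta|.
\]
If $m>K+1$, use the point found for $K+1$ and set the remaining $c_i$ to zero.

Finally, the steps kept in one run all lie in one set. Each run has exactly one step of height one, and the lower end of that step is a point of $\Delta^-$ with $|\alpha|<d$. There are $\binom{p+d-1}{p}-1$ such points, as $(d-1)e_p\notin\Delta^-$. Counting $\Delta^+$, at most $\binom{p+d-1}{p}$ of our sets have more than one element. The last assertion follows from Lemma~\ref{lem:assign}.
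\end{proof}

\subsection{No bias or shared bias}

Our first two theorems correspond to two choices of $U$.

\begin{theorem}[Toeplitz Waring decomposition I]\label{thm:one}
For all $n,d\ge2$ and $m\ge1$, the forms $a^\tp(Tx)^d$, with $T$ an $m\times n$ Toeplitz matrix, make up a family of dimension
\[
\min(N_d,\ 2m+n-2).
\]
In particular, the least width at which a Toeplitz network represents a generic complex form of degree $d$, or a nonempty open set of real ones, is $\lceil (N_d-n+2)/2\rceil$.
\end{theorem}
\begin{proof}
Where all $t_k\ne0$, put $c_i=a_it_i^d$ and $r_k=t_{k+1}/t_k$. The map $(a,t)\mapsto(c,r)$ is a submersion, and $\nu=\sum_ic_i\ell_i^d$ with
\begin{equation}\label{eq:ell}
\ell_i=x_1+r_ix_2+r_ir_{i+1}x_3+\dots+r_ir_{i+1}\cdots r_{i+n-2}\,x_n.
\end{equation}
Take $p=n-1$ and $(U\alpha)_j=\alpha_j+\dots+\alpha_p$. The coefficient of $x_1^{d-|\alpha|}x_2^{\alpha_1}\cdots x_n^{\alpha_p}$ in $\nu$ is a multinomial coefficient times $F_\alpha(c,r)$. As $|\Delta|=N_d$, Proposition~\ref{prop:rank} gives the result.
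\end{proof}

For example, when $n=4$ and $d=2$, the runs are $(2,1)$, $(2,1)$, $(1)$, and the four neurons receive
\[
\{x_3^2,\,x_2x_3,\,x_1x_3\},\qquad\{x_2^2\},\qquad\{x_1x_2,\,x_1^2\},\qquad\{x_4^2,\,x_3x_4,\,x_2x_4,\,x_1x_4\}.
\]
Ratios of dominant terms recover $r_1,r_2$ from the first set, $r_3$ from the third, and $r_4,r_5,r_6$ from the fourth. In general, the case $d=2$ is a Toeplitz counterpart of the $LDL^\tp$ decomposition.

\begin{corollary}[Symmetric matrices]
A generic complex symmetric $n\times n$ matrix equals $T^\tp DT$, with $D$ diagonal and $T$ Toeplitz of size $m\times n$, if and only if $m\ge n(n-1)/4+1$.
\end{corollary}

For the nonpolynomial activations of Theorem~\ref{thm:ljl}, we measure a network by its Taylor polynomial at the origin.

\begin{theorem}[Toeplitz Waring decomposition II]\label{thm:two}
Let $\sigma$ be smooth near $\beta\in\mathbb{R}$, with $\sigma(\beta),\sigma'(\beta),\dots,\sigma^{(d)}(\beta)$ all nonzero. The Taylor polynomials of order $d$ of the Toeplitz networks of width $m$ with $b_1=\dots=b_m=\beta$ make up a family of dimension
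\[
\min(M_d,\ 2m+n-1).
\]
Every smooth nonpolynomial $\sigma$ admits such a $\beta$.
\end{theorem}
\begin{proof}
Take $p=n$ and $U=I$. The coefficient of $x^\alpha$ is $\sigma^{(|\alpha|)}(\beta)F_\alpha(a,t)/\alpha!$, so Proposition~\ref{prop:rank} applies. If $\sigma$ is smooth and nonpolynomial, then $\sigma^{(d)}$ has no zero on some interval. By Rolle's theorem, each lower derivative has only finitely many zeros there.
\end{proof}

\subsection{Free biases}

With its own bias, each neuron has three parameters. We will arrange for two of them to act on one degree, called the neuron's \emph{home}, and for the third to act on another, called its \emph{destination}.

An \emph{allocation} is a finite set of neurons, each with a home $e\in\{2,\dots,d\}$ and a destination in $\{0,\dots,d\}\setminus\{e\}$. We require that, among the $m_e$ neurons with home $e$, at least $\min(m_e,N_{e-1})$ have destination $e-1$. The \emph{load} on degree $f$ is $2m_f$ plus the number of neurons with destination $f$, where $m_0=m_1=0$. The \emph{room} in degree $f$ is the positive part of $N_f$ minus the load.

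\begin{lemma}[Allocation of neurons]\label{lem:alloc}
There is an allocation with at most $\max(N_d/2,M_d/3)$ neurons and total room at most $n+d$.
\end{lemma}
\begin{proof}
For $e=d,d-1,\dots,2$ in turn, add neurons with home $e$ as long as degree $e$ has room at least two, sending each to the highest degree below $e$ that has room. If any neuron gets home $e$, then degree $e$ has never been full, so no earlier neuron was sent below $e$. Hence the first $\min(m_e,N_{e-1})$ neurons with home $e$ go to $e-1$, as required.

If this process runs to completion, no degree is overloaded, so there are at most $M_d/3$ neurons. The total room is at most $(d-1)+N_1+N_0=n+d$.

Otherwise we reach a degree $e$ with room at least two while all lower degrees are full. At this point $N_{e-1}$ neurons with home $e$ already have destination $e-1$. If $e=d$, add neurons with home $d$ and destination $0$ until $m_d=\lfloor N_d/2\rfloor$. The total room is then at most one.

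If $e<d$, repeat the following until degree $e$ has room at most one. If another degree has room, add a neuron with home $e$ and send it there. If not, delete the most recently added neuron with home greater than $e$. Such a neuron exists: otherwise degree $d$ would be filled by neurons with home $e$, giving $m_e\ge N_d\ge N_e\ge 2m_e$, which is impossible. These moves preserve the requirement on destinations and overload no degree. They terminate since $m_e$ is bounded and only finitely many neurons can be deleted. The total room outside degree $e$ is at most $d-2$ at the start, is at most $3$ after a deletion, and decreases with each addition. So we end with at most $M_d/3$ neurons and total room at most $d+2\le n+d$.
\end{proof}

\begin{theorem}[Toeplitz Waring decomposition III]\label{thm:three}
Let $\sigma(z)=z^d$, or let $\sigma:\mathbb{R}\to\mathbb{R}$ extend to a meromorphic function on $\mathbb{C}$ with at least one pole, as the sigmoid and the hyperbolic tangent do. Let $m_*$ be the least width at which the Taylor polynomials of order $d$ of Toeplitz networks with arbitrary biases are filling. Then
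\[
\max\Bigl(\frac{N_d-n+2}{2},\ \frac{M_d-n+1}{3}\Bigr)\le m_*\le\max\Bigl(\frac{N_d}{2},\ \frac{M_d}{3}\Bigr)+nd.
\]
If $n>2d$, then $m_*=\lceil(N_d-n+2)/2\rceil$.
\end{theorem}
\begin{proof}
The component of degree $f$ of the Taylor polynomial is
\begin{equation}\label{eq:taylor}
\frac1{f!}\sum_{i=1}^m a_i\,\sigma^{(f)}(b_i)\,(w_i^\tp x)^f.
\end{equation}
For $f=d$ it belongs to the family in Theorem~\ref{thm:one}, and there are $3m+n-1$ parameters in all. This gives the lower bound.

\emph{Reduction to $z^d$.} Suppose that $\sigma$ has a pole of order $s$ at $z_0$, and put $b_i=z_0+\varepsilon\beta_i$. Multiply \eqref{eq:taylor} by $\varepsilon^{s+f}$ and by a suitable nonzero constant depending on $f$. As $\varepsilon\to0$, it converges to
\[
\sum_{i=1}^m (a_i\beta_i^{-s-d})\binom df\beta_i^{d-f}(w_i^\tp x)^f,
\]
locally uniformly where all $\beta_i\neq0$, and so the Jacobians converge too. The limit is a reparametrization of the network with activation $z^d$. If that network is filling, then some maximal minor of the Jacobian for $\sigma$ is a nonzero meromorphic function, and hence is nonzero at generic real parameters. It thus suffices to prove the upper bounds for $\sigma(z)=z^d$.

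\emph{The case $n>2d$.} Let $m=\lceil(N_d-n+2)/2\rceil$. The number $N_d-2M_{d-1}=(n-2d)N_d/n$ equals $(n-4)(n+1)/2$ if $d=2$ and is at least $(n+1)(n+2)/6$ if $d\ge3$. In both cases it is at least $n-2$, so $m\ge M_{d-1}$. The derivatives of $\nu$ in the biases are $da_i(w_i^\tp x+b_i)^{d-1}$. By Lemma~\ref{lem:general}, these span all polynomials of degree less than $d$ when $a_i=b_i=1$ and $t$ is generic, and therefore at generic parameters. By Theorem~\ref{thm:one}, the other derivatives span the forms of degree $d$ modulo lower degrees. So the family is filling.

\emph{The general case.} Take the allocation of Lemma~\ref{lem:alloc}. For each unit of room in a degree $f$, add a \emph{spare} neuron with destination $f$ and no home. Arrange the neurons in at most $d$ blocks of consecutive indices, one for each home and one for the spare neurons. Separate the blocks by $n-2$ \emph{idle} neurons, so that the forms \eqref{eq:ell} in different blocks involve disjoint sets of the variables $r_k$. The width is at most
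\[
\max(N_d/2,M_d/3)+(n+d)+(d-1)(n-2)\le\max(N_d/2,M_d/3)+nd.
\]
It remains to show that this width is filling.

After rescaling the biases and dividing the component of degree $f$ by $\binom df$, the network becomes $\sum_ic_i\varphi_i(b_i)$, where $\varphi_i(b)=\sum_{f=0}^db^{d-f}\ell_i^f$. It suffices to find one point $(c,r,b)$ at which the vectors
\begin{equation}\label{eq:vectors}
\varphi_i(b_i),\qquad\varphi_i'(b_i),\qquad u_k=\sum_ic_i\frac{\partial\varphi_i}{\partial r_k}(b_i)
\end{equation}
span all polynomials of degree at most $d$. We may allow some $c_i$ to vanish, since spanning is an open condition and these vectors span the image of the Jacobian whenever all $c_i\ne0$.

Consider a nonempty block with home $e$. Apply Proposition~\ref{prop:rank} in degree $e$, as in the proof of Theorem~\ref{thm:one}. It gives a set of at most $\min(m_e,N_{e-1})$ neurons in the block, which we call \emph{active}, with the following property. If $c_i=0$ for the other neurons and the remaining parameters are generic, then the vectors
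\begin{equation}\label{eq:home}
\ell_i^e,\qquad \sum_ic_i\frac{\partial\ell_i^e}{\partial r_k},
\end{equation}
with $i$ and $r_k$ ranging over the block, span a space of dimension $\min(N_e,2m_e+n-2)\ge2m_e$. Permute the destinations within the block so that every active neuron has destination $e-1$. Set $c_i=0$ for all neurons that are not active, including the spare and idle ones.

For an inactive neuron, $b_i$ occurs in \eqref{eq:vectors} only through $\varphi_i(b_i)$ and $\varphi_i'(b_i)$. We claim that we may replace these two vectors by any two vectors in $V_i=\operatorname{span}(1,\ell_i,\dots,\ell_i^d)$. This is Palatini's observation. The curve $\varphi_i$ spans $V_i$, and two linearly independent univariate polynomials have a nonzero Wronskian. So for any subspace $E$ and generic $b$, the vectors $\varphi_i(b),\varphi_i'(b)$ have rank $\min(2,\dim(V_i+E)/E)$ modulo $E$, which no pair in $V_i$ can exceed. Hence if the modified list spans, we can restore the original pairs one neuron at a time, and it still spans. We give each inactive neuron the vector $\ell_i^e$ if it has home $e$, and the vector $\ell_i^f$ if it has destination $f$.

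Next we treat the active neurons. Multiply the component of degree $f$ of every vector by $z^{-(d-f)^2}$. This only rescales the vectors of the inactive neurons. For an active neuron with home $e$, put $b_i=z^{2(d-e)+1/2}$. Then $\varphi_i(b_i)$ becomes
\[
z^{\kappa_e}\sum_{f=0}^d z^{-(e-f)^2+(e-f)/2}\,\ell_i^f,\qquad \kappa_e=(d-e)^2+\tfrac12(d-e).
\]
The exponent inside the sum is $0$ for $f=e$, is $-\frac12$ for $f=e-1$, and is at most $-\frac32$ otherwise. The combination $b_i\varphi_i'(b_i)-(d-e)\varphi_i(b_i)$ has the same terms multiplied by $e-f$. So after rescaling, these two vectors tend to $\ell_i^e$ and $\ell_i^{e-1}$ as $z\to\infty$. Each $u_k$ involves only one block. If that block has home $e$, then $z^{-\kappa_e}u_k$ tends to the second vector in \eqref{eq:home}.

All vectors in the limiting list are homogeneous, so we may examine one degree $f$ at a time. The block with home $f$, if there is one, supplies a subspace $E_f$ of dimension at least $2m_f$; otherwise let $E_f=0$. Each neuron with destination $f$ supplies $\ell_i^f$, and these forms involve none of the variables on which $E_f$ depends. The coefficients of $\ell_i^f$ are nonzero multiples of distinct monomials in $r_i,\dots,r_{i+n-2}$. So the linear functionals on forms of degree $f$ that vanish on $E_f$ define a space of polynomials in this window of dimension $N_f-\dim E_f$. By Lemma~\ref{lem:general}, each $\ell_i^f$ generically adds one dimension until all forms of degree $f$ are spanned. This does happen, as the load together with the spare neurons is at least $N_f$.

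For generic $r$ and generic active $c_i$, this holds in all degrees at once. Hence the limiting list spans, and so does the list for large $z$.
\end{proof}

\section{Parameter cost analysis}\label{sec:cost}

Suppose that a generic complex form needs $s$ neurons with unconstrained weights, as determined by Theorem~\ref{thm:ah}. The row insertion of \cite{LJL} gives a Toeplitz network of width $n(s-1)+1$. Rescaling the rows so that each begins with the last entry of the previous one improves this to $(n-1)(s-1)+1$. The table compares this improved bound with the optimal width of Theorem~\ref{thm:one} for the four sporadic pairs $(n,d)$ in Theorem~\ref{thm:ah} and for one quadratic case.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$(n,d)$ & $N_d$ & unconstrained & row insertion & optimal Toeplitz\\ \hline
$(3,4)$ & 15 & 6 & 11 & 7\\
$(4,4)$ & 35 & 10 & 28 & 17\\
$(5,3)$ & 35 & 8 & 29 & 16\\
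$(5,4)$ & 70 & 15 & 57 & 34\\
$(10,2)$ & 55 & 10 & 82 & 24
\end{tabular}
\end{center}

As $n\to\infty$, the optimal width is half that of row insertion when $d\ge3$ and a quarter when $d=2$. So for $d\ge3$ the Toeplitz constraint costs a factor of about $n/2$ in width. It costs essentially nothing in parameters: once the overall scaling is removed, the optimal Toeplitz network has $N_d$ or $N_d+1$ of them.

With free biases, $M_d/N_d=1+d/n$ and $nd=o(M_d)$ as $n+d\to\infty$. By Theorem~\ref{thm:three}, the number of coefficients per neuron is then
\[
\frac{M_d}{m_*}=(1+o(1))\min\Bigl(2+\frac{2d}{n},\ 3\Bigr).
\]
When $d$ is small compared with $n$, this is asymptotically the value two that Theorem~\ref{thm:two} achieves with a single fixed bias.

Over $\mathbb{R}$, these widths are optimal for representing an open set of polynomials, and we do not claim that they suffice for all. Lemma~\ref{lem:general} shows that width $N_d$ suffices for every real form. For $n=2$ this is optimal to within one neuron, since an open set of real binary forms needs $d=N_d-1$ summands even with unconstrained weights \cite{Blek}.

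\section{Conclusion}

Without biases or with a shared bias, a shallow Toeplitz network attains its parameter count in every dimension and degree, including those in which a general network does not. Three questions remain open. For $n\ge3$ and $2m+n-2<N_d$, is the decomposition of a generic member of the family unique up to scaling? Does width $(\frac12+o(1))N_d$ suffice for every real form as $n\to\infty$? What is the exact value of $m_*$ when $n\le2d$? For $\sigma(z)=z^d$, an answer to the last question must allow for exceptions, since Theorem~\ref{thm:ah} in $n+1$ variables forces them at $(n,d)=(2,2)$, $(2,4)$, and $(3,2)$.

\end{document}
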